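# Sparse Platonic Views: An Asymptotically Sharp Worst-Case Ceiling for Spectral JEPAs with Few Views per Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Joint-Embedding Predictive Architecture (JEPA) trained on *Platonic views* aligns with a frozen encoder of another modality, the *anchor*, as well as any text encoder can. The known construction of these views uses at least half of all pairs of texts, while practice offers a handful of views per text. We determine what a handful can achieve, for spectral JEPAs of width $k$ on $N$ equally likely texts and anchors with $s$ predictable directions. Let $k$, $s$ and the integer $t$ be $N^{o(1)}$, with $k>s$ or $k\to\infty$. With $(t+o(1))N$ positive pairs, freely chosen and weighted, the best alignment that can be guaranteed for all anchors with given correlations is, up to a factor $1+o(1)$, the value of a Gaussian rate–distortion problem at $t\log N$ nats per text. For equal correlations, this value is the fraction $\sqrt{1-N^{-2t/r}}$ of the anchor's ceiling, where $r=\min(k,s)$. The impossibility holds for most anchors, even with real weights and arbitrarily small spectral gaps. The matching construction works for every anchor. We also study sampled pairs. For random anchors with equal correlations and $\log N\le k\le s\le N^{1/4}/2$, the known views need $\Omega(k^2)$ samples per text to reach a constant fraction of the ceiling. We give views that need $O(k\log^2N)$.

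## 1 Introduction

A JEPA learns from positive pairs, i.e., inputs that it is told to embed alike. In the spectral model, it returns the lowest non-constant eigenvectors of the graph of these pairs [2, 3]. Balestriero and LeCun [1] used this model to align a text JEPA with a frozen anchor. They showed that the anchor caps the alignment of all text encoders, and that for every anchor some law of positive pairs reaches the cap. They call such laws Platonic views.

Their law is dense: on $N$ texts, it uses at least $N^2/2$ ordered pairs. Their experiments, in contrast, mostly use two or four views per text. This raises the question: *how much of the ceiling survives when each text has only $t$ views?*

Existing tools do not answer it. Spectral sparsification [4] preserves an eigenspace with gap $\gamma$ using $O(1/\gamma^2)$ pairs per text. The law of [1] has $\gamma\le1/r$, where $r$ is the number of aligned directions, so this guarantee is never better than order $r^2$. For preserving $r$ eigenpairs exactly, a heuristic count of parameters suggests about $r$ pairs per text [5], but it says nothing about approximation. Counting graphs does not give a lower bound either, because real weights can move eigenvectors a long way when the gap is small.

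We show that the answer is a rate–distortion function. Naming one view among $N$ texts takes $\log N$ nats. To first order, real weights add nothing to these nats, and the eigenvectors of a well-built graph waste none of them. In the regime of the abstract, **each view of a text is worth $\log N$ nats about the worst-case anchor**. Our contributions are as follows.

1. **A second ceiling.** For most anchors, no weighted graph with $tN$ edges trains a JEPA that beats the Gaussian rate–distortion value at $t\log N$ nats, to first order (Theorem 1).
2. **Sparse views that reach it.** Every anchor has a graph with $(t+o(1))N$ edges that attains this value, up to the loss of one direction when $k\le s$ (Theorem 2). For equal correlations and $\log N\ll r=N^{o(1)}$, a fixed fraction of the ceiling thus costs $\Theta(r/\log N)$ views per text, and we find the leading constant (Corollary 1).
3. **Views that are cheaper to sample.** On random anchors with equal correlations and $k\le s$, the views of [1] need $\Omega(k^2)$ sampled pairs per text, whatever the learner. Adding a little noise to the target lowers the cost to $k$ times a power of $\log N$, which is optimal up to that power (Theorem 3).

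## 2 Few Views Set a Second Ceiling

We first bound what sparse views can achieve (Section 2.1), and then build views that meet the bound (Section 2.2). Logarithms are natural, and $C,C_1,C_2$ denote absolute constants.

### 2.1 No Choice of Weights Beats Rate–Distortion

**Setting.** We use the model of [1]. The corpus $\mathcal X$ holds $N$ texts, views included. An *encoder* $f:\mathcal X\to\mathbb R^k$ is centered and whitened: $\mathbb Ef=0$ and $\mathbb Eff^\top=\mathbf I$. The part of the anchor that a text predicts has centered, whitened directions $h:\mathcal X\to\mathbb R^s$, with correlations $1\ge\sigma_1\ge\dots\ge\sigma_s>0$. In the notation of [1], $\sigma_i=\Lambda_{ii}^{1/2}$. With $\boldsymbol\Sigma=\mathrm{diag}(\sigma)$, the alignment of $f$ with the anchor after the best rotation is the *reward*

$$R(f)=\big\|\mathbb E[fh^\top]\,\boldsymbol\Sigma\big\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. Its maximum over encoders, the *ceiling*, is $\sum_{i\le r}\sigma_i$ with $r=\min(k,s)$ [1, Thm. 1].

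Every pair $(h,\sigma)$ comes from an anchor, e.g., $\boldsymbol\Sigma h(x)+(\mathbf I-\boldsymbol\Sigma^2)^{1/2}\xi$ with independent random signs $\xi$. We fix $\sigma$ throughout. A *random anchor* draws $h$ uniformly among the orthonormal $s$-frames of centered functions.

**View graphs.** A *view graph* puts weights $w_{xy}\ge0$ on unordered pairs of distinct texts. Its edges are the pairs of positive weight, and $t$ views per text give at most $tN$ edges. Its JEPA is the encoder that minimizes $\sum w_{xy}\|f(x)-f(y)\|^2$. Let $0=\theta_0\le\theta_1\le\cdots$ be the eigenvalues of its Laplacian $\mathbf L$. The graph is *gapped* if $\theta_k<\theta_{k+1}$. The JEPA is then unique up to rotation, and together with the constants it spans the lowest $k+1$ eigenvectors.

Gapped graphs and the view laws of [1] train the same JEPAs. A view law $W$ gives the weights $w_{xy}=W(x,y)$. Conversely, for small $\beta>0$, a gapped graph gives the law $W=(\mathbf I-\beta\mathbf L)/N$, which satisfies the symmetry, marginal and gap assumptions of [1].

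**Assumptions.** **(A1)** The texts are equally likely. **(A2)** A JEPA is the exact minimizer above. **(A3)** $N\to\infty$ and $k+s+t=N^{o(1)}$. Every $o(1)$ is uniform in $\sigma$ and $h$. Appendix A restates Theorems 1 and 2 with explicit error terms in place of (A3).

**The sparse ceiling.** Describing a Gaussian variable up to correlation $c$ costs $I(c)=-\frac12\log(1-c^2)$ nats. The best way to spend $\varrho$ nats on $j$ directions yields

$$\Phi_j(\varrho)=\max\Big\{\sum_{i\le j}\sigma_ic_i\;:\;c\in[0,1)^j,\ \sum_{i\le j}I(c_i)\le\varrho\Big\}.$$

> **Theorem 1: Few Views Cap the Alignment.** Assume (A1)–(A3) and $t\ge1$. For a random anchor, each of the following holds with probability at least $1-e^{-N}$.
>
> (i) The JEPA $f$ of every gapped view graph with at most $tN$ edges satisfies
> $$R(f)\le(1+o(1))\,\Phi_r(t\log N).$$
>
> (ii) Fix, independently of the anchor, any rule that maps a multiset of at most $tN$ unweighted pairs to an encoder. All its outputs satisfy the same bound.
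>
> (Proof in Appendix A.2.)

The graph may be designed with full knowledge of the anchor, and its gap may be arbitrarily small. Part (ii) covers learners that are not spectral, and follows from counting.

Part (i) requires more. We show that, once the edges are fixed, each weight contributes only $O(\log(k/\eta))$ nats to the JEPA at a small precision $\eta$. General covering bounds for real algebraic sets, such as [6], would charge a further multiple of $\log N$ per edge and lose the constant. We avoid this loss because the equation of an invariant subspace is bilinear.

### 2.2 Every Anchor Has Sparse Views That Reach This Ceiling

> **Theorem 2: Every Anchor Has Sparse Views.** Assume (A1)–(A3). Let $t\ge1$ be an integer, $k\ge2$ and $d=\min(k-1,s)$. Every anchor has a gapped view graph with at most $(t+1/\log N)N$ edges, in which all but $o(N)$ texts have exactly $t$ neighbors, and whose JEPA satisfies
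> $$R(f)\ge(1-o(1))\,\Phi_d(t\log N).$$
> (Proof in Appendix A.3.)

Nothing is assumed about the distribution of $h$, which may be clustered or heavy-tailed. The construction has two steps. We first approximate each $h(x)$ by a sum of $t$ codewords, from codebooks of size $o(N)$. We then let $o(N)$ texts act as *hubs*, one per codeword, and join each ordinary text to its $t$ hubs. The weights put the ordinary texts close to resonance, so that each one amplifies the small values held by its hubs. The sums of codewords then become exact eigenvectors, at the bottom of the spectrum.

Let $R^\star(m)$ be the infimum over $h$ of the supremum of the reward over gapped view graphs with at most $m$ edges.

> **Corollary 1: The Worst-Case Value of $t$ Views.** Assume (A1)–(A3), let $t\ge1$ be an integer, and let $k>s$ or $k\to\infty$. Then
> $$R^\star\big((t+1/\log N)N\big)=(1+o(1))\,\Phi_r(t\log N).$$
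> If $\sigma_1=\dots=\sigma_r$, this is the fraction $(1+o(1))\sqrt{1-N^{-2t/r}}$ of the ceiling. (Proof in Appendix A.4.)

For equal correlations and $r/\log N\to\infty$, a fixed fraction $c\in(0,1)$ of the ceiling therefore costs

$$t=(1+o(1))\,\frac{r}{2\log N}\,\log\frac1{1-c^2}$$

views per text in the worst case. The value in Corollary 1 does not depend on $k$ once $k>s$. Within (A3), a wider JEPA thus cannot make up for missing views.

## 3 Dithered Views Are Cheaper to Sample

Theorem 2 chooses every pair and tunes every weight. We now draw $tN$ independent pairs from a view law, for an integer $t\ge1$, and give each draw the same weight. Theorem 1 still applies to the resulting graph. For $k\le s$, the Platonic views of [1, Thm. 2] are

$$W_g(x,y)=\frac{1+\lambda\langle h_{1:k}(x),h_{1:k}(y)\rangle}{N^2},\qquad 0<\lambda\le\frac1{\max\|h_{1:k}\|^2}\le\frac1k .$$

> **Theorem 3: From Quadratic to Nearly Linear Sampling.** Assume (A1), (A2), $k\le s$ and $k+s\le N^{1/4}$.
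>
> (i) For a random anchor, any learner that sees only $tN$ samples of $W_g$ returns an encoder with $R(f)\le\Phi_k(10t/k)$, with probability at least $1-e^{-tN/k}$. For equal correlations, this is at most the fraction $\sqrt{20t}/k$ of the ceiling.
>
> (ii) Take any anchor and $\eta\in(0,1)$, and let $b=\max_x\|h_{1:k}(x)\|^2+\log N$. There is a view law with the following property. If $t\ge C\eta^{-3}b\log^2N$, then with probability at least $1-1/N$, the graph of $tN$ samples is gapped and its JEPA reaches the fraction $1-\eta$ of the ceiling.
>
> (Proof in Appendix A.5.)

A random anchor has $b=O(k+\log N)$ with high probability. Take equal correlations and $k\ge\log N$, and aim at a fixed fraction of the ceiling. The law $W_g$ then needs $\Omega(k^2)$ samples per text and the new law needs $O(k\log^2N)$. By the full statement of Theorem 1, every law needs $\Omega(k/\log N)$.

The new law targets $h+\varepsilon z$, where $z$ is a fixed random function, the *dither*. Its kernel omits the term $\langle h(x),h(y)\rangle$, which can be as large as $\max\|h\|^2$. Only inner products that involve the dither remain, and between distinct texts these are $O(\sqrt{b\log N})$. The kernel can thus be scaled up while the law stays non-negative.

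## 4 Conclusion

The anchor is not the only limit on the alignment of a spectral JEPA. With $t$ views per text, a second ceiling applies, and in the regime of Corollary 1 we determined its worst-case value to first order. No reweighting, extra width or change of learner improves this value within our assumptions. When a few views per text do better in practice, the gain must come from outside this worst case, e.g., from structure that the anchor shares with the texts. Appendix B lists the limitations, and Appendix C discusses further related work.

# Appendix

## A Proofs

Throughout, (A1) and (A2) hold and $K=k+s$. The distance between two encoders is $(\mathbb E\|f-f'\|^2)^{1/2}$. We use Horn's inequality: if $\mathbf H\in\mathbb R^{k\times s}$ has singular values $c_1\ge\dots\ge c_r$, then

$$\|\mathbf H\boldsymbol\Sigma\|_*\le\sum_{i\le r}\sigma_ic_i\le\|\sigma_{1:r}\|_2\,\|\mathbf H\|_F.\tag{1}$$

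### A.1 Properties of the Sparse Ceiling

> **Lemma 1.** (a) $\Phi_j(a\varrho)\le\sqrt a\,\Phi_j(\varrho)$ for $a\ge1$.
>
> (b) $\Phi_j(\varrho)\ge\frac12\|\sigma_{1:j}\|_2$ for $\varrho\ge1$.
>
> (c) $\Phi_{j-1}(\varrho)\ge(1-1/j)\,\Phi_j(\varrho)$.
>
> (d) If $\sigma_1=\dots=\sigma_j$, then $\Phi_j(\varrho)=j\sigma_1\sqrt{1-e^{-2\varrho/j}}$.

**Proof.** (a) The function $-\log(1-u)$ is convex and vanishes at $0$, so $I(c/\sqrt a)\le I(c)/a$. (b) Take $c=\sigma_{1:j}/(2\|\sigma_{1:j}\|_2)$, for which $\prod(1-c_i^2)\ge3/4$. (c) Sort a maximizer in decreasing order. The last term $\sigma_jc_j$ is then the smallest, and we drop it. (d) Since $I$ is convex, equal $c_i$ are optimal. ∎

### A.2 Proof of Theorem 1

> **Theorem 1, full statement.** Let $K\le N^{1/4}$, $t\ge1$ and $\eta\in(0,1)$. For a random anchor, with probability at least $1-e^{-N}$, the JEPA of every gapped view graph with at most $tN$ edges satisfies
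> $$R(f)\le(1+\eta)\,\Phi_r\big(t(\log N+C\log(K/\eta))\big).$$
> The same statement holds for the outputs of a fixed rule as in (ii).

The version in Section 2 follows from $\eta=1/\log N$ and Lemma 1(a). Since $2\le K\le N^{1/4}$ and $\log N\le2N^{1/4}$, we have

$$3K\le N/2,\qquad K\log N\le 2N,\qquad ks\log N\le2N/k.\tag{2}$$

We first bound the chance that one fixed encoder does well. We then count the JEPAs of sparse graphs.

> **Lemma 2: One Encoder Against a Random Anchor.** Let $K\le N^{1/4}$. For a fixed encoder $f$, a random anchor and $\varrho\ge0$,
> $$\Pr\big[R(f)>\Phi_r(\varrho)\big]\le N^{ks}e^{-(N-3K)\varrho}.$$

**Proof.** Let $c_i$ be the singular values of $\mathbb E[fh^\top]$, and let $\Delta=\prod_i(1-c_i^2)$, which is Wilks's statistic [7]. By (1), $R(f)>\Phi_r(\varrho)$ implies $\Delta<e^{-2\varrho}$.

The number $\Delta$ is the Gram determinant of the projections of $h_1,\dots,h_s$ on the orthogonal complement of the span of $f$. Hence $\Delta=\prod_{i\le s}\delta_i^2$, where $\delta_i$ is the distance from $h_i$ to the span of $f,h_1,\dots,h_{i-1}$.

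Condition on $h_1,\dots,h_{i-1}$. Then $h_i$ is uniform on the unit sphere of a space of dimension $N-i$, and $\delta_i$ is its distance to a subspace of that space of dimension at most $k$. Enlarging this subspace to dimension $2k$ gives $\delta_i^2\ge\beta$, where $\beta\sim\mathrm{Beta}(a,k)$ and $a=(N-i-2k)/2$. Put $p=(N-3K)/2$, so that $0<p\le a-1$. Then

$$\mathbb E\beta^{-p}=\prod_{j=0}^{k-1}\frac{a+j}{a+j-p}\le N^k.$$

Thus $\mathbb E\Delta^{-p}\le N^{ks}$, and Markov's inequality concludes. ∎

The count uses two classical facts.

- **Two-homogeneous Bézout bound [8].** Consider $D+D'$ polynomial equations on $\mathbb C^D\times\mathbb C^{D'}$, each of degree at most one in each of the two groups of variables. They have at most $\binom{D+D'}{D}$ isolated solutions.
- **Volume bounds of Lelong and Stoll (see [9]).** Let $V\subset\mathbb C^n$ be an algebraic set of pure dimension $D$, and let $v(\rho)$ be the volume of a ball of radius $\rho$ in $\mathbb C^D$. The $2D$-dimensional volume of $V$ inside a ball of radius $\rho$ is at most $\deg(V)\,v(\rho)$. It is at least $v(\rho)$ if the center of the ball lies on $V$.

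> **Lemma 3: Weights Carry Few Nats.** Fix a set of $m$ pairs, and let $\kappa=k+1$ and $D=m+\kappa^2$. Consider the JEPAs, with all their rotations, of the gapped graphs whose edges lie in this set. Any $\varepsilon$-separated family of them has size at most
> $$\binom{D+N\kappa}{D}\Big(1+\frac{2\sqrt{\kappa+1}}{\varepsilon}\Big)^{2D}.$$

**Proof.** The Laplacian $\mathbf L(w)$ is linear in the $m$ weights. Consider the $N\kappa$ equations

$$\mathbf L(w)\mathbf F-\mathbf F\boldsymbol\Theta=0\tag{3}$$

in $(w,\boldsymbol\Theta)\in\mathbb C^m\times\mathbb C^{\kappa\times\kappa}=\mathbb C^D$ and $\mathbf F\in\mathbb C^{N\times\kappa}$. They are bilinear in these two groups. Let $V$ be the union of the irreducible components of the solution set that have dimension exactly $D$.

*The degree of $V$.* A generic affine subspace of codimension $D$ meets $V$ in $\deg V$ points. It misses the intersection of $V$ with the other components, since that intersection has dimension less than $D$. These points are therefore isolated solutions of (3) together with $D$ affine equations. Hence $\deg V\le\binom{D+N\kappa}{D}$.

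*Every JEPA gives a point of $V$.* Let $f$ be the JEPA of gapped weights $w$. Let $\mathbf F$ have the orthonormal columns $N^{-1/2}(1,f_1,\dots,f_k)$, and put $\boldsymbol\Theta=\mathbf F^\top\mathbf L\mathbf F$. This solves (3). The derivative of (3) in $(\mathbf F,\boldsymbol\Theta)$ is

$$(\dot{\mathbf F},\dot{\boldsymbol\Theta})\mapsto\mathbf L\dot{\mathbf F}-\dot{\mathbf F}\boldsymbol\Theta-\mathbf F\dot{\boldsymbol\Theta}.$$

Varying $\dot{\boldsymbol\Theta}$ gives all matrices with columns in the range of $\mathbf F$. Let $\mathbf F_\perp$ hold the remaining eigenvectors, with $\mathbf L\mathbf F_\perp=\mathbf F_\perp\boldsymbol\Theta_\perp$. Taking $\dot{\mathbf F}=\mathbf F_\perp\mathbf X$ gives $\mathbf F_\perp(\boldsymbol\Theta_\perp\mathbf X-\mathbf X\boldsymbol\Theta)$. The gap makes the spectra of $\boldsymbol\Theta$ and $\boldsymbol\Theta_\perp$ disjoint, so the matrix in parentheses is arbitrary. The derivative is thus onto. Near our point, the solution set is a complex manifold of dimension $D$, so the point lies on $V$.

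*Packing.* Multiplying $w$ by a positive number does not change $f$, so we may assume $\|(w,\boldsymbol\Theta)\|\le1$. The point then has norm at most $\sqrt{\kappa+1}$. An $\varepsilon$-separated family of JEPAs gives disjoint open balls of radius $\varepsilon/2$, centered on $V$ and contained in a ball of radius $\sqrt{\kappa+1}+\varepsilon/2$. The two volume bounds give the claim. ∎

**Proof of the theorem.** Put $\ell=\log(K/\eta)\ge\log2$ and $m=\min\{\lfloor tN\rfloor,\binom N2\}\ge N$. There are at most $(eN^2/2m)^m\le(2N)^{tN}$ sets of $m$ pairs. In Lemma 3 we have $N\le D\le2tN$, and hence $\binom{D+N\kappa}{D}\le(e(1+\kappa))^D$.

For each set of pairs, take a maximal $(\eta/2)$-separated family of JEPAs. Their union $\mathcal N$ does not depend on the anchor, and

$$\log|\mathcal N|\le tN(\log N+C_1\ell).$$

Let $\varrho=t(\log N+C\ell)$. By (2), $(N-3K)\varrho\ge tN(\log N-6+C\ell/2)$. For large $C$, this exceeds $\log|\mathcal N|+ks\log N+N$. By Lemma 2 and a union bound, with probability at least $1-e^{-N}$, every $f'\in\mathcal N$ has $R(f')\le\Phi_r(\varrho)$.

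Any JEPA $f$ of the statement is within $\eta/2$ of some $f'\in\mathcal N$. Bessel's inequality gives $\|\mathbb E[(f-f')h^\top]\|_F\le\eta/2$. By (1) and Lemma 1(b),

$$R(f)\le R(f')+\tfrac\eta2\|\sigma_{1:r}\|_2\le(1+\eta)\,\Phi_r(\varrho).$$

For a fixed rule, take $\mathcal N$ to be its set of outputs. With $m=\lfloor tN\rfloor$, the rule has at most $\binom{N(N+1)/2+m}{m}\le(3N)^{tN}$ inputs, so the same union bound applies. ∎

### A.3 Proof of Theorem 2

> **Theorem 2, full statement.** Let $t\ge1$ be an integer, $k\ge2$, $d=\min(k-1,s)$ and $\eta\in(0,1)$. Suppose that
> $$\varrho_0:=\log N-C\big(\sqrt{\log N}+\log(Kt/\eta)\big)\ge1.$$
> Every anchor has a gapped view graph with at most $(t+\eta)N$ edges, in which all but at most $\eta N$ texts have exactly $t$ neighbors, and whose JEPA satisfies $R(f)\ge(1-\eta)\,\Phi_d(t\varrho_0)$.

The version in Section 2 again follows from $\eta=1/\log N$ and Lemma 1(a). Lemmas 4 and 5 build the code, and Lemma 6 turns it into a graph. In the first two, $\mathbf A=\mathrm{diag}(a_1,\dots,a_d)$ satisfies

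$$0<a_i<1,\qquad-\tfrac12\sum_i\log(1-a_i)\le\varrho_0.\tag{4}$$

In particular, $\mathrm{tr}\,\mathbf A\le2\varrho_0$.

> **Lemma 4: One Codebook Matches Two Moments for All Inputs.** There is a set $\mathcal C\subset\mathbb R^d$ of size at most $d^2\exp(\varrho_0+C_1\sqrt{\varrho_0})$ with the following property. For every $y$ with $y^\top\mathbf Ay\le\mathrm{tr}\,\mathbf A+1$, some probability law on $\mathcal C$ has mean $\mathbf Ay$ and covariance $\mathbf A(\mathbf I-\mathbf A)$.

**Proof.** Let $\mu_*$ be the centered Gaussian law with covariance $\mathbf A$. Let $\mu_y$ be the Gaussian law with mean $\mathbf Ay$ and covariance $\mathbf A(\mathbf I-\mathbf A)$. Write a sample of $\mu_y$ as $z_i=a_iy_i+\sqrt{a_i(1-a_i)}\,\xi_i$, with $\xi$ standard Gaussian. Then

$$\log\frac{d\mu_y}{d\mu_*}(z)=-\frac12\sum_i\log(1-a_i)+\frac12\sum_ia_i(y_i^2-\xi_i^2)+\sum_i\sqrt{a_i(1-a_i)}\,y_i\xi_i .$$

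This variable has mean at most $\varrho_0+\frac12$ and variance at most $\frac32\mathrm{tr}\,\mathbf A+1\le4\varrho_0$. By Chebyshev's inequality, it exceeds $\varrho_0+\frac12+52\sqrt{\varrho_0}$ with probability at most $1/648$.

Let $\psi\ne0$ be a polynomial of degree at most two with mean zero under $\mu_y$. Gaussian hypercontractivity [10] gives $\|\psi\|_4\le3\|\psi\|_2$, and Hölder's inequality then gives $\|\psi\|_1\ge\|\psi\|_2/9$. Since $\mathbb E\psi_+=\|\psi\|_1/2$, Cauchy–Schwarz gives $\mu_y(\psi\ge0)\ge1/324$. Changing the measure,

$$\mu_*(\psi\ge0)\ge\varepsilon:=\tfrac1{648}\exp\big(-\varrho_0-\tfrac12-52\sqrt{\varrho_0}\big).$$

The sets $\{\psi\ge0\}$ with $\deg\psi\le2$ have VC dimension at most $\binom{d+2}2$. By the $\varepsilon$-net theorem [11], some set $\mathcal C$ of size $O(d^2\varepsilon^{-1}\log(1/\varepsilon))$ meets all those of $\mu_*$-measure at least $\varepsilon$.

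Suppose that $\mathbb E_{\mu_y}(z,zz^\top)$ lay outside the convex hull of $\{(z,zz^\top):z\in\mathcal C\}$. A separating hyperplane would give a polynomial $\psi$ of degree at most two that has mean zero under $\mu_y$ and is negative on $\mathcal C$. This contradicts the choice of $\mathcal C$. ∎

> **Lemma 5: One Stage of the Code.** Let $\mathcal U\subset\mathcal X$ be split into $n_0$ cells. Let $u:\mathcal U\to\mathbb R^d$ sum to zero on each cell, with $\frac1N\sum_{\mathcal U}uu^\top\preceq\mathbf I$. There is $q:\mathcal U\to\mathbb R^d$ that sums to zero on each cell, satisfies
> $$\frac1N\sum_{\mathcal U}(u-q)(u-q)^\top\preceq\mathbf I-\mathbf A,$$
> and takes at most $M+d^2+dn_0$ values, where $M=d\sqrt N\exp(\varrho_0/2+C_2\sqrt{\varrho_0})$.

**Proof.** *Gains.* Let $\nu(x)=u(x)^\top\mathbf Au(x)/\mathrm{tr}\,\mathbf A$, so that $\frac1N\sum\nu\le1$. Let $\alpha=1/(1+\mathrm{tr}\,\mathbf A)$. Define $\gamma(x)>0$ by letting $\gamma(x)^2$ be the smallest positive multiple of $\alpha$ that is at least $(1-\alpha)\nu(x)$. Then $\gamma^2\le(1-\alpha)\nu+\alpha$, so $\frac1N\sum\gamma^2\le1$. Moreover, $y=u(x)/\gamma(x)$ satisfies $y^\top\mathbf Ay\le\mathrm{tr}\,\mathbf A/(1-\alpha)=\mathrm{tr}\,\mathbf A+1$.

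*A randomized code.* By Lemma 4, there is a law $\pi_x$ on $\gamma(x)\mathcal C$ with mean $\mathbf Au(x)$ and covariance $\gamma(x)^2\mathbf A(\mathbf I-\mathbf A)$. The means sum to zero on each cell, and

$$\mathbf E:=\frac1N\sum_x\mathbb E_{z\sim\pi_x}(u(x)-z)(u(x)-z)^\top\preceq(\mathbf I-\mathbf A)^2+\mathbf A(\mathbf I-\mathbf A)=\mathbf I-\mathbf A.$$

*Rounding.* We use the Shapley–Folkman argument [12]. Consider all families of laws on the sets $\gamma(x)\mathcal C$ that have zero cell sums of means and the same matrix $\mathbf E$. They form a non-empty polytope, defined by non-negativity and at most $|\mathcal U|+d^2+dn_0$ linear equations. A vertex has at most that many positive coordinates. At a vertex, all but at most $d^2+dn_0$ of the laws are therefore point masses. Let $q(x)$ be the mean of the law of $x$ at this vertex. The cell sums of $q$ vanish, and by Jensen's inequality its error matrix is at most $\mathbf E$.

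*Counting values.* For any $T>0$, at most $N/T$ texts have $\gamma^2>T$, and the others use at most $T/\alpha$ gains. The point masses thus take at most $N/T+|\mathcal C|T/\alpha$ values. For the best $T$, this is $2\sqrt{N|\mathcal C|/\alpha}$, which is at most $M$ because $1/\alpha\le3\varrho_0$. ∎

> **Lemma 6: Sums of Codewords Are Low Eigenvectors.** Let $\mathcal X=\mathcal U\sqcup\mathcal Z$ and $d+1\le k$. Let $Y=q_1+\dots+q_t$, where $q_l:\mathcal U\to\mathbb R^d$ takes $n_l$ values. Suppose that:
>
> - $q_1$ sums to zero on $\mathcal U$;
> - each $q_l$ with $l\ge2$ sums to zero on every level set of $q_1$;
> - $|\mathcal Z|\ge\sum_ln_l+2k+2$.
>
> For every small $\tau>0$, there is a gapped view graph with at most $t|\mathcal U|+(d+2)|\mathcal Z|$ edges, in which every text of $\mathcal U$ has exactly $t$ neighbors. The span of its JEPA contains the coordinates of a function $F_\tau$ that equals $Y$ on $\mathcal U$ and tends to $0$ on $\mathcal Z$ as $\tau\to0$.

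**Proof.** In this proof, $O(\cdot)$ refers to $\tau\to0$ with everything else fixed. We assign four roles to the texts of $\mathcal Z$:

- one *hub* $j$ of level $l$ for each value $z_j$ of each $q_l$;
- $d+1$ *drivers*;
- one *ground*;
- *spares* for the rest, of which there are at least $k+1$.

Let $j_l(x)$ be the level-$l$ hub of the value $q_l(x)$, and let $m_j$ be the number of texts that use hub $j$.

*Step 1: texts and hubs.* Put $\omega=\tau^3$ and $w_1=1+\omega^2-(t-1)\omega$. Join $x\in\mathcal U$ to $j_1(x)$ with weight $w_1$, and to each $j_l(x)$, $l\ge2$, with weight $\omega$. Let $\mathbf G$ be the symmetric matrix, indexed by $\mathcal U$ and the hubs, whose off-diagonal entries are the negatives of these weights and whose diagonal entries are

$$\omega^2\ \text{ on }\mathcal U,\qquad(1+\tau)\,m_jw_1^2/\omega^2\ \text{ at level }1,\qquad\tau^{-2}\ \text{ at the other levels}.$$

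For a vector $\psi$, put $\xi_j=w_1\psi(j)/\omega$ at level 1 and $\xi_j=\psi(j)$ at the other levels. Minimizing over the values of $\psi$ on $\mathcal U$ gives

$$\psi^\top\mathbf G\psi\ge(1+\tau)\sum_{\text{level }1}m_j\xi_j^2+\tau^{-2}\sum_{\text{other}}\xi_j^2-\sum_{x\in\mathcal U}\Big(\sum_l\xi_{j_l(x)}\Big)^2 .$$

We split off the level-1 term with $(a+b)^2\le(1+\tau/2)a^2+(1+2/\tau)b^2$, and apply Cauchy–Schwarz to the rest. For small $\tau$, this gives

$$\psi^\top\mathbf G\psi\ge\frac\tau2\sum_{\text{level }1}m_j\xi_j^2+\big(\tau^{-2}-(1+2/\tau)tN\big)\sum_{\text{other}}\xi_j^2\ \ge\sum_{\text{hubs}}\psi(j)^2 .$$

The block of $\mathbf G$ on $\mathcal U$ is $\omega^2\mathbf I$, and we have just shown that its Schur complement is at least $\mathbf I$. Hence $\mathbf G\succ0$, and the hub block of $\mathbf G^{-1}$ is at most $\mathbf I$.

*Step 2: the candidate eigenvectors.* Set $F=Y$ on $\mathcal U$. Set $F(j)=\omega^2z_j/w_1$ at level 1 and $F(j)=\omega z_j$ at the other levels. Let $\mathbf F$ have these values as rows. At $x\in\mathcal U$,

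$$(\mathbf G\mathbf F)(x)=\omega^2Y(x)-\omega^2\sum_lq_l(x)=0 .$$

At a level-1 hub, the second hypothesis shows that $Y$ sums to $m_jz_j$ over the texts of the hub. Thus $(\mathbf G\mathbf F)(j)=\tau m_jw_1z_j$. At any other hub, $(\mathbf G\mathbf F)(j)=\tau z_j+O(\tau^3)$. So $\mathbf G\mathbf F$ vanishes on $\mathcal U$ and is $O(\tau)$ on the hubs.

*Step 3: the drivers absorb the remainder.* Fix a simplex $\hat v_0,\dots,\hat v_d\in\mathbb R^d$ with barycenter $0$. Give driver $i$ the value

$$v_i=\sqrt\tau\,\hat v_i-\frac1{d+1}\sum_{\text{hubs}}F(j),$$

and let $\mathbf V$ have the rows $v_i$. Since $Y$ sums to zero, all values assigned so far sum to zero.

We have $v_i/\sqrt\tau\to\hat v_i$, which has two consequences for small $\tau$. First, $p^\top\mathbf V=0$ for a probability vector $p$ that tends to the uniform one. Second, the simplex of the $v_i$ contains a ball of radius $\Omega(\sqrt\tau)$ around $0$. We can therefore write $\mathbf G\mathbf F=\mathbf B\mathbf V$, where $\mathbf B$ has non-negative entries of size $O(\sqrt\tau)$ and zero rows on $\mathcal U$. Define

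$$\mathbf S=\mathbf B^\top\mathbf G^{-1}\mathbf B-\sqrt\tau\,pp^\top,\qquad\mathbf M=\begin{pmatrix}\mathbf G&-\mathbf B\\-\mathbf B^\top&\mathbf S\end{pmatrix}.$$

Then $\mathbf S\mathbf V=\mathbf B^\top\mathbf F$, so $\mathbf M\binom{\mathbf F}{\mathbf V}=0$. By Step 1, $\mathbf B^\top\mathbf G^{-1}\mathbf B=O(\tau)$. All entries of $\mathbf S$ are thus negative for small $\tau$, and $\mathbf S\to0$.

*Step 4: the graph.* The off-diagonal entries of $\mathbf I+\mathbf M$ are non-positive, and we take their negatives as weights. The row sums of $\mathbf I+\mathbf M$ equal $0$ on $\mathcal U$, tend to $+\infty$ on the hubs, and tend to $1$ on the drivers. Join each hub and each driver to the ground, with its row sum as the weight. Join each spare to the ground with weight $2$. The edge count is as stated, and $\mathbf I+\mathbf M$ is a principal submatrix of the Laplacian $\mathbf L$.

Extend $F$ by $v_i$ on the drivers and by $0$ on the ground and the spares. Then $\mathbf LF=F$ at every vertex other than the ground. Both sides sum to zero over $\mathcal X$, so the equation holds at the ground too.

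*Step 5: the position in the spectrum.* On functions that vanish on the drivers and the ground, the quadratic form of $\mathbf L-\mathbf I$ is that of $\mathbf G\oplus\mathbf I\succ0$. Hence $\mathbf L$ has at most $d+2\le k+1$ eigenvalues in $[0,1]$.

Now delete the edges of the spares one at a time. Each deletion preserves $\mathbf LF=F$. It subtracts a positive semidefinite matrix of rank one, so it raises the number of eigenvalues in $[0,1]$ by zero or one. After all deletions, this number is at least $k+1$, because the spares are isolated. We stop when it equals $k+1$. Then $\theta_k\le1<\theta_{k+1}$, so the graph is gapped. The coordinates of $F$ are centered and satisfy $\mathbf LF=F$, so they lie in the span of the JEPA. ∎

**Proof of the theorem.** Write $h$ for $h_{1:d}$. Let $c$ attain $\Phi_d(t\varrho_0)$. Every $c_i$ is positive, since $\sigma_i>0$ and $I'(0)=0$. Define $\mathbf A$ by $(1-a_i)^t=1-c_i^2$, so that (4) holds.

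*Reserved texts.* Let $\zeta=\eta^2/(16d^2)$. Let $\mathcal Z$ hold the $\lfloor\zeta N\rfloor$ texts with the smallest $\|h(x)\|$, and let $\mathcal U$ hold the others. Then $\frac1N\sum_{\mathcal Z}\|h\|^2\le\zeta d$. The mean of $h$ on $\mathcal U$ is $\bar h=-\sum_{\mathcal Z}h/|\mathcal U|$. By Cauchy–Schwarz and the triangle inequality,

$$\frac1N\sum_{\mathcal Z}\|h-\bar h\|^2\le\Big(1+\frac{|\mathcal Z|}{|\mathcal U|}\Big)^2\zeta d\le2\zeta d.\tag{5}$$

*The code.* Apply Lemma 5 to $u_0=h-\bar h$ on $\mathcal U$, with a single cell. Let $q_1$ be the average of $u_0$ over each level set of the resulting $q$. Averaging can only decrease the error matrix. So $u_1=u_0-q_1$ satisfies $\frac1N\sum u_1u_1^\top\preceq\mathbf I-\mathbf A$. It also sums to zero on the level sets of $q_1$, which we use as cells from now on.

For $l=2,\dots,t$, apply Lemma 5 to $(\mathbf I-\mathbf A)^{-(l-1)/2}u_{l-1}$. Multiply the result by $(\mathbf I-\mathbf A)^{(l-1)/2}$ to get $q_l$, and put $u_l=u_{l-1}-q_l$. By induction, $q_l$ and $u_l$ sum to zero on each cell, and $\frac1N\sum u_lu_l^\top\preceq(\mathbf I-\mathbf A)^l$. With $Y=\sum_lq_l$, we obtain

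$$\frac1N\sum_{\mathcal U}(h-\bar h-Y)(h-\bar h-Y)^\top\preceq\mathbf I-\mathrm{diag}(c_i^2).\tag{6}$$

*The graph.* Lemma 5 gives $n_1\le M+2d^2$, and then $\sum_ln_l\le2td(M+2d^2)$. If $C\ge2C_2$, the definition of $\varrho_0$ gives $M\le dN(\eta/(Kt))^{C/2}$. The hypothesis $\varrho_0\ge1$ gives $N\ge(Kt/\eta)^C$. For a large absolute $C$, it follows that $\sum_ln_l+2k+2\le\lfloor\zeta N\rfloor$.

Lemma 6 thus applies. Its graph has at most $tN+(d+2)\zeta N\le(t+\eta)N$ edges, and $|\mathcal Z|\le\eta N$.

*The reward.* Let $f$ be its JEPA, $\mathbf H=\mathbb E[fh^\top]$ and $\hat h=F_\tau+\bar h$. The coordinates of $\hat h$ lie in the span of $1$ and $f$. The least-squares prediction of $h$ from this span has error matrix $\mathbf I-\mathbf H^\top\mathbf H$. For small $\tau$, (5) and (6) therefore give

$$\mathbf I-\mathbf H^\top\mathbf H\preceq\mathbb E(h-\hat h)(h-\hat h)^\top\preceq\mathbf I-\mathrm{diag}(c_i^2)+4\zeta d\,\mathbf I .$$

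That is, $\mathrm{diag}(c_i^2)\preceq\mathbf H^\top\mathbf H+4\zeta d\,\mathbf I$. Multiply on both sides by $\boldsymbol\Sigma_d=\mathrm{diag}(\sigma_{1:d})$, and take the trace of the square root, which is monotone and subadditive on positive semidefinite matrices. This yields

$$\Phi_d(t\varrho_0)\le\|\mathbf H\boldsymbol\Sigma_d\|_*+2\sqrt{\zeta d}\sum_{i\le d}\sigma_i\le R(f)+\frac\eta2\|\sigma_{1:d}\|_2 .$$

In the last step, we used that deleting columns cannot increase the nuclear norm. Lemma 1(b) concludes. ∎

### A.4 Proof of Corollary 1

Theorem 1, applied with $t+1/\log N$ in place of $t$, gives an anchor on which no graph with that many edges per text exceeds $(1+o(1))\Phi_r(t\log N+1)$. By Lemma 1(a), this is $(1+o(1))\Phi_r(t\log N)$.

Theorem 2 gives the reverse bound with $\Phi_d$ in place of $\Phi_r$. If $k>s$, then $d=r$. Otherwise $d=r-1$ and $r=k$, and Lemma 1(c) loses a factor $1-1/k\to1$. The formula for equal correlations is Lemma 1(d). ∎

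### A.5 Proof of Theorem 3

**Proof of (i).** Let $\mathbb P_1$ be the joint law of the anchor, the sample and the learner's randomness. Let $\mathbb P_0$ be the same law with the pairs drawn uniformly, independently of the anchor. For every $h$, the density of $W_g$ with respect to the uniform law has second moment $1+\lambda^2k\le1+1/k$. Hence $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e^{tN/k}$.

Let $\mathcal E$ be the event $R(f)>\Phi_k(10t/k)$. Under $\mathbb P_0$, the encoder is independent of $h$, so Lemma 2 and (2) give $\mathbb P_0(\mathcal E)\le e^{2N/k-5tN/k}$. By Cauchy–Schwarz,

$$\mathbb P_1(\mathcal E)^2\le e^{tN/k}\,\mathbb P_0(\mathcal E)\le e^{-2tN/k}.$$

The last claim follows from Lemma 1(d) and $1-e^{-u}\le u$. ∎

**Proof of (ii).** Write $h$ for $h_{1:k}$, and let $b_0=\max\|h\|^2$, so that $k\le b_0\le N$.

*The dither.* We claim that some encoder $z:\mathcal X\to\mathbb R^k$ has $\mathbb E[zh^\top]=0$ and, for all $x\ne y$,

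$$|\langle h(x),z(y)\rangle|\le\Xi,\qquad|\langle z(x),z(y)\rangle|\le\Xi,\qquad\Xi=C_1\sqrt{b\log N}.\tag{7}$$

Let $\mathbf Q$ project $\mathbb R^N$ on the orthogonal complement of $1,h_1,\dots,h_k$. Its rank is $n=N-k-1\ge N/2$. Let $\mathbf Z$ be a uniform orthonormal $k$-frame in its range, and let $z(x)$ be $\sqrt N$ times row $x$ of $\mathbf Z$.

The vector $\mathbf Zh(x)$ is uniform on a sphere of radius $\|h(x)\|$ in dimension $n$. By concentration on the sphere, the first bound in (7) fails with probability at most $N^{-4}$ for each pair.

For a fixed $v$ with $\|v\|^2\le2$, the tail bounds for random projections [13] give, except with probability $N^{-4}$,

$$\Big|\,\|\mathbf Z^\top v\|^2-\frac kn\|\mathbf Qv\|^2\Big|=O\Big(\frac{\sqrt{k\log N}+\log N}{N}\Big).$$

Taking $v=\mathbf 1_x\pm\mathbf 1_y$ shows that $\langle z(x),z(y)\rangle$ is within $O(\sqrt{b\log N})$ of $Nk\mathbf Q_{xy}/n$. For $x\neq y$, we have $\mathbf Q_{xy}=-(1+\langle h(x),h(y)\rangle)/N$, so $|Nk\mathbf Q_{xy}/n|\le4kb_0/N\le4\sqrt{b_0}$. A union bound proves (7). The same tail bound shows that a random anchor has $b=O(k+\log N)$ with high probability.

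*The law.* Let $\varepsilon=\sqrt{\eta/2}$, $\lambda=1/(3\Xi)\le1$, and

$$\chi(x,y)=\varepsilon\langle h(x),z(y)\rangle+\varepsilon\langle z(x),h(y)\rangle-(1-\varepsilon^2)\langle z(x),z(y)\rangle .$$

For $x\ne y$, set $W(x,y)=(1+\lambda\chi(x,y))/(2N^2)$, which lies in $[0,N^{-2}]$ by (7). Choose $W(x,x)\ge0$ so that each row sums to $1/N$.

The operator $\mathbf T\psi(x)=\mathbb E_y[\chi(x,y)\psi(y)]$ maps $h_i$ to $\varepsilon z_i$, and $z_i$ to $\varepsilon h_i-(1-\varepsilon^2)z_i$. It therefore has eigenvalue $\varepsilon^2$ on each $h_i+\varepsilon z_i$, eigenvalue $-1$ on each $z_i-\varepsilon h_i$, and eigenvalue $0$ on the orthogonal complement.

*Sampling.* Up to scale, the Laplacian of the sample is

$$\hat{\mathbf L}=\frac1t\sum_{i\le tN}(\mathbf 1_{x_i}-\mathbf 1_{y_i})(\mathbf 1_{x_i}-\mathbf 1_{y_i})^\top.$$

Its mean $\bar{\mathbf L}$ is the Laplacian of the weights $(1+\lambda\chi)/N$. The rows of $\chi$ sum to zero, so $\bar{\mathbf L}=\mathbf I-\lambda\mathbf T$ on centered functions. Its lowest $k$ centered eigenvectors thus span $h+\varepsilon z$, with gap $\lambda\varepsilon^2$, and $\|\bar{\mathbf L}\|\le2$.

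Each summand of $\hat{\mathbf L}$ is positive semidefinite with norm at most $2/t$. For $t\ge\log N$, the matrix Bernstein inequality [14] gives $\|\hat{\mathbf L}-\bar{\mathbf L}\|\le C_2\sqrt{(\log N)/t}$ with probability at least $1-1/N$. For $t\ge C\eta^{-3}b\log^2N$, this is at most $\lambda\varepsilon^3/4$.

On this event, Weyl's inequality shows that the sampled graph is gapped. By the $\sin\Theta$ theorem [15], the projectors on the span of its JEPA $f$ and on the span of $h+\varepsilon z$ differ by at most $\varepsilon/3$ in operator norm. The projectors on the spans of $h+\varepsilon z$ and of $h$ differ by at most $\varepsilon$. All singular values of $\mathbb E[fh^\top]$ are therefore at least $\sqrt{1-16\varepsilon^2/9}\ge1-\eta$, and $R(f)\ge(1-\eta)\sum_{i\le k}\sigma_i$. ∎

## B Limitations

**The sparse ceiling is a worst case.** Theorem 1 concerns random anchors. Structured anchors can be much easier, e.g., when many texts render the same state. We prove no lower bound for any trained anchor.

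**The sharp constant is asymptotic.** The relative error terms are of order $\log(Kt\log N)/\log N$ and $1/\sqrt{\log N}$, and they are not small at practical sizes. Sharpness also needs equally likely texts and an integer $t$. For bounded $k\le s$, our two bounds differ by one direction.

**The constructions use the anchor.** Like the law of [1], both are built from $h$, so neither is a sampler that works from unpaired text. They approach the stated values and are not claimed to be exactly Platonic.

**The optimal graph is finely tuned.** Theorem 2 uses hubs of high degree and weights on several scales, and we claim no lower bound on its gap. Theorem 3(ii) tolerates sampling noise, but it depends on $\max\|h_{1:k}\|^2$ and loses logarithmic factors. The exact cost of sampled views remains open.

## C Further Related Work

**Designing views.** Feigin, Fleissner and Ghoshdastidar [16] construct augmentations, in a kernel feature space, that make self-supervised objectives recover a given representation. Recent work identifies other limits of JEPA alignment: ties in the spectrum [17], Gaussian regularization [18], and more informative observations [19]. These three results concern the population objective, whereas ours concern the number of positive pairs.

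**Sparse graphs with given eigenvectors.** The closest question in graph theory is that of Babecki, Steinerberger and Thomas [5], who study subgraphs that keep the lowest eigenpairs of a given graph exactly. We prescribe only a subspace, allow any graph, and determine the worst-case trade-off between edges and accuracy.

**Origins of the techniques.** That Gaussian codebooks serve other sources with the same variance is classical [20]. Successive sums of codewords appear in sparse regression codes [21]. Hayakawa, Oberhauser and Lyons [22] use hypercontractivity to match moments with random points, and Lemma 4 combines this idea with a change of measure. Joining each point to a few landmarks is the design of anchor graphs [23], where "anchor" has a different meaning. The separated scales of Lemma 6 and the second-order coupling of Theorem 3(ii) are in the spirit of perturbation gadgets [24].
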